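\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathfrak R}
\newcommand{\D}{\mathcal D}
\newcommand{\Mm}{\mathcal M}
\newcommand{\Ee}{\mathcal E}
\newcommand{\Jj}{\mathcal J}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimax Optimality of Jackknife Model Averaging\\ under Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model averaging fits the candidate models and chooses their weights on one sample, so the best weight vector is itself random. We study how well this vector can be matched when the candidates are only assumed to be leave-one-out stable on average. For every bounded loss and every weight set, two Rademacher complexities determine the minimax error of estimating the risk function, up to a logarithm. For label-symmetric losses, such as the zero--one loss, they also give a necessary and sufficient condition for consistent model averaging. We then prove an optimality theorem with no logarithm: for such losses with binary responses, and instability at least $2/n$, jackknife model averaging is minimax within a universal constant, whatever the weight set. The competing rules may use the raw data and the code of the candidates. Finally, we treat $L_2$-penalized weights under general convex Lipschitz losses. When the candidate predictions have root mean square instability $\gamma$, the dimension-free minimax rate is $n^{-1/2}+\sqrt\gamma$ for quantile regression, compared with $n^{-1/2}+\gamma$ for least squares.
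\end{abstract}

\section{Introduction}

An analyst who has fitted several models to one data set can select one of them or combine their predictions. The weights of a combination are usually obtained from: 1) information criteria (Buckland et al., 1997); 2) the Mallows criterion (Hansen, 2007); 3) leave-one-out cross-validation, which gives stacking or jackknife model averaging (JMA) (Stone, 1974; Wolpert, 1992; Breiman, 1996; Hansen and Racine, 2012). The third method applies to any candidates and any loss, but its theory is less general. Asymptotic optimality has been proved for particular model classes, for example by Hansen and Racine (2012) and Lu and Su (2015). The general oracle inequalities of van der Laan et al.\ (2007) and Hasson et al.\ (2023) concern candidates trained on part of the sample and need large validation sets. Minimax rates without sample splitting are known for affine estimators in fixed design (Bellec, 2018; Peng, 2026).

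Stability is the classical condition under which leave-one-out estimates are accurate. For a single predictor this goes back to Rogers and Wagner (1978) and Devroye and Wagner (1979); see also Kearns and Ron (1999), Bousquet and Elisseeff (2002) and Lei (2025). Nachum et al.\ (2025) gave lower bounds within the family of $k$-fold estimators. Shalev-Shwartz et al.\ (2010) showed that stability characterizes learnability of a fixed hypothesis class. Foster et al.\ (2019) bounded the generalization gap of sample-dependent classes under uniform stability, and Arsov et al.\ (2019) studied the stability of the stacked predictor.

Our starting point is Zhu and Zou (2023), who brought these ideas to model averaging. They call a weight choice consistent if its prediction risk approaches that of the best weights for the realized full-sample fits. They show that a stable asymptotic empirical risk minimizer is consistent, provided that the unobservable best weights themselves generalize. They verify these conditions for ridge-penalized averaging of least squares fits under eigenvalue assumptions. They leave open generalized linear models, quantile regression, and a framework that covers many settings at once. We ask two questions about their notion of consistency. How much does instability of the candidates cost? Can any rule do better than the jackknife?

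For the first question, we introduce a local Rademacher complexity $\Psi(\beta)$, where $\beta$ is the average change in the candidate predictions when one observation is deleted. Together with the usual complexity $\R_n$, it bounds the error of the jackknife criterion from above and the error of every estimator from below, up to a factor $\log n$ (Theorems \ref{t:up} and \ref{t:low}). Nothing is assumed about the best weights or about any Gram matrix. For $L_2$-penalized weights this gives explicit minimax rates (Section \ref{s:ridge}).

For the second question, we show that a minimax rule needs essentially nothing but the leave-one-out predictions and the responses (Theorem \ref{t:suff}). Our main result, Theorem \ref{t:opt}, then shows that the plain jackknife is minimax within a universal constant, for every weight set. Its proof does not compute the minimax rate. It turns any problem on which the jackknife errs into a pair of problems on which every rule errs by a comparable amount. We are not aware of an earlier optimality result of this generality.

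Three ideas are borrowed. The upper bound adapts the multiscale decompositions of Feldman and Vondr\'ak (2019) and Bousquet et al.\ (2020). The lower bounds use secret sharing (Shamir, 1979). The use of cryptographic tools to limit what an arbitrary statistical rule can see follows Hardt and Ullman (2014).

Section \ref{s:gen} develops the general theory, Section \ref{s:ridge} treats the $L_2$-penalty, and Section \ref{s:end} discusses limitations. Lemmas and proofs are collected in the Appendix.

\section{Minimax Theory for Model Averaging}\label{s:gen}

\subsection{Model Averaging and the Jackknife}

Let $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$ and $n\ge2$, be an i.i.d.\ sample from $\D$. Let $z=(x,y)$ be an independent observation, and let $S^{-i}$ be $S$ without $z_i$. Responses lie in a set $\mathcal Y$, and the covariate space is arbitrary.

A \emph{procedure} $h$ maps each finite sample $T$, regardless of its order, to a function $h_T$. The value $h_T(x)\in\mathcal U\subset\mathbb R^M$ lists the predictions of the $M$ candidates fitted on $T$. We call $(h,\D)$ a \emph{problem}.

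Combining predictions $u$ with a weight $w\in W$ incurs the loss $L(w,u,y)$. The set $W$ is arbitrary: it may be a simplex, a ball, or the index set of a class of nonlinear combiners. In this section $L$ is bounded. All spaces are standard Borel, all maps are measurable, and suprema over $W$ can be taken over a countable subset.

Write $L_{u,y}$ for the function $w\mapsto L(w,u,y)$, and put $\bar u_i=h_{S^{-i}}(x_i)$. The risk and the jackknife criterion are
\[
F(\cdot,S)=E_z L_{h_S(x),y},\qquad J(\cdot,S)=\frac1n\sum_{i=1}^n L_{\bar u_i,y_i}.
\]
We call $(\bar u_i,y_i)_{i\le n}$ the \emph{jackknife sample}. JMA minimizes $J$ over $W$, to any prescribed accuracy if the minimum is not attained. As in Zhu and Zou (2023), the \emph{excess risk} of a rule $\hat w$ is
\[
E\Big[F(\hat w,S)-\inf_{w\in W}F(w,S)\Big].
\]
Only differences of risks matter, so we measure functions on $W$ by the seminorm
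\[
\|f\|=\sup_W f-\inf_W f .
\]
We write $f\equiv g$ when $f-g$ does not depend on $w$.

\subsection{Stability, Minimax Risk and Complexity}

Let $\rho$ be either a metric on $\mathcal U$ or the squared Euclidean distance.

\begin{definition}[Stability]
For $\beta>0$, a problem is $\beta$-stable if $E\rho(h_S(x),h_{S^{-1}}(x))\le\beta$.
\end{definition}

With $\rho(u,u')=1\{u\ne u'\}$ this is the hypothesis stability of Devroye and Wagner (1979). With the squared distance it is mean square stability. The condition concerns the candidates and places no restriction on the weights.

\begin{definition}[Minimax risks]
Put
\begin{align*}
\Mm_n(\beta)&=\sup_h\inf_{\hat w}\sup_{\D}E\big[F(\hat w,S)-\inf_W F(\cdot,S)\big],\\
\Ee_n(\beta)&=\sup_h\inf_{\hat F}\sup_{\D}E\|\hat F-F(\cdot,S)\|,\\
\Jj_n(\beta)&=\sup_h\sup_{\D}E\|J(\cdot,S)-F(\cdot,S)\|.
\end{align*}
Here $\D$ ranges over the distributions for which $(h,\D)$ is $\beta$-stable. The rule $\hat w$ and the estimator $\hat F$ are arbitrary, possibly randomized, functions of $S$, chosen with full knowledge of $h$.
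\end{definition}

A minimizer of $\hat F$ has excess risk at most $E\|\hat F-F\|$. Hence $\Mm_n\le\Ee_n\le\Jj_n$, and the excess risk of JMA is at most $\Jj_n$.

Throughout, $\eps_1,\eps_2,\dots$ are independent fair signs, and $c,C$ are positive universal constants that may change between occurrences.

\begin{definition}[Complexities]
Put
\begin{align*}
\R_m&=\sup E\Big\|\frac1m\sum_{i=1}^m\eps_i(L_{u_i,y_i}-L_{u_i',y_i'})\Big\|,\\
\Psi(\beta)&=\sup E\Big\|\sum_b\eps_b\,p_b\,(L_{u_b,y_b}-L_{u_b',y_b})\Big\|.
\end{align*}
The first supremum is over all choices of points. The second is over all finite families of points and of masses $p_b\ge0$ such that
\[
\sum_b p_b\le1,\qquad \sum_b p_b^2\,\rho(u_b,u_b')\le\beta .
\]
\end{definition}

To interpret $\Psi$, divide the population into blocks of masses $p_b$. Suppose that deleting an observation can switch the prediction in its own block between $u_b$ and $u_b'$. The second constraint then says that the problem is $\beta$-stable.

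\begin{definition}[Label symmetry]
The loss is label-symmetric if for each $y$ there is $\bar y\in\mathcal Y$ with $L_{u,y}+L_{u,\bar y}\equiv0$ for all $u$.
\end{definition}

For binary responses, the zero--one loss is label-symmetric for every class of combiners. So is the absolute loss when the combined predictions lie between the two labels.

\subsection{Relationship between Stability and Consistency}

\begin{thm}\label{t:up}
For every loss and weight set, and every $2\le m\le n$,
\[
\Jj_n(\beta)\le\R_m+7\lceil\log_2m\rceil\,\Psi(\beta).
\]
\end{thm}

The next theorem shows that neither term can be avoided.

\begin{thm}\label{t:low}
For every loss and weight set,
\[
\Ee_n(\beta)\ge\max\{\R_n/32,\ \Psi(\beta)/4\}.
\]
If the loss is label-symmetric, the same bound holds for $\Mm_n(\beta)$. Both bounds remain true if the problems are required to be $\beta$-stable at every sample size.
\end{thm}

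These theorems characterize consistency. Fix $W$, $\rho$ and a label-symmetric loss. Then
\[
\Mm_n(\beta_n)\to0\quad\Longleftrightarrow\quad \R_n\to0\ \text{ and }\ \Psi(\beta_n)\to0,
\]
and in that case JMA is consistent. For the implication from right to left, let $n\to\infty$ and then $m\to\infty$ in Theorem \ref{t:up}.

As an example, take the zero--one loss, hypothesis stability $\beta\le1$, and a class of combiners with VC dimension $V\ge2$. Then $\R_n\asymp\min\{1,\sqrt{V/n}\}$ and $\Psi(\beta)\asymp\min\{1,\sqrt{V\beta}\}$. The upper bounds follow from \eqref{e:vc} below. For the lower bounds, spread $n$ or $\lceil1/\beta\rceil$ equal masses evenly over disjoint pairs from a shattered set. Up to a factor $\log n$, the minimax excess risk is therefore
\[
\min\Big\{1,\sqrt{V(n^{-1}+\beta)}\Big\}.
\]
Instability reduces the effective sample size to $\min\{n,1/\beta\}$. This example includes voting with unrestricted real weights.

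\subsection{Optimality of the Jackknife}

The jackknife sample discards the covariates and all other information about $h$. Essentially nothing is lost by doing so. Let $\R_\infty=\inf_m\R_m$, which is zero whenever $\R_m\to0$.

\begin{thm}\label{t:suff}
Let $\rho\le1$, $0<\beta'<\beta$ and $\delta>0$. There is a single randomized rule, depending only on the jackknife sample, whose excess risk on every $\beta'$-stable problem is at most $\Mm_n(\beta)+\R_\infty+\delta$. The same holds for risk estimation, with $\Ee_n$ in place of $\Mm_n$.
\end{thm}

Our main theorem shows that it is enough to take the plain average over the jackknife sample.

\begin{thm}\label{t:opt}
Let $\rho\le1$ and $\beta\ge2/n$. Suppose that $\{0,1\}\subset\mathcal Y\subset[0,1]$ and
\begin{equation}\label{e:aff}
L_{u,y}\equiv(1-y)L_{u,0}+yL_{u,1}\qquad\text{for all }u,y.
\end{equation}
Then $\Jj_n(\beta)\le C\,\Ee_n(\beta)$. If the loss is also label-symmetric, then $\Jj_n(\beta)\le C\,\Mm_n(\beta)$, so JMA is minimax within the factor $C$. The constant does not depend on $L$, $W$, $M$, $\rho$, $n$ or $\beta$.
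\end{thm}

Condition \eqref{e:aff} holds for every loss when the response is binary. For responses in $[0,1]$, it holds for the squared loss and for the negative log-likelihoods of generalized linear models with known dispersion.

\section{$L_2$-penalty Model Averaging with General Losses}\label{s:ridge}

\subsection{Model Framework and Criterion}

Let $\mathcal U$ be the unit ball of $\mathbb R^M$ in the Euclidean norm $|\cdot|$. Take $\rho(u,u')=|u-u'|^2$ and $\beta=\gamma^2$, with $0<\gamma\le1$. Let $L(w,u,y)=\ell(w^\top u,y)$, where $\ell$ is convex and $1$-Lipschitz in its first argument. If $\ell(0,y)$ is unbounded we subtract it, which changes no excess risk. This covers quantile, logistic, hinge and Huber losses.

The ridge-jackknife weights of Zhu and Zou (2023) extend to these losses as
\[
\hat w_\lambda=\arg\min_{w\in\mathbb R^M}\{J(w,S)+\lambda|w|^2\}.
\]
For $1\le d\le1/\gamma$, define
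\[
r_n(d)=n^{-1/2}+\gamma\sqrt d\,\log\frac{e}{\gamma d}.
\]
Then $r_n(1/\gamma)=n^{-1/2}+\sqrt\gamma$, and $r_n(d)\le Cr_n(1/\gamma)$ for all such $d$.

\subsection{Minimax Rates}

\begin{thm}\label{t:ridge}
1) Let $d=\min\{M,1/\gamma\}$. For every $\gamma^2$-stable problem and every $\lambda>0$,
\[
EF(\hat w_\lambda,S)\le E\inf_{w\in\mathbb R^M}\{F(w,S)+2\lambda|w|^2\}+C\,r_n(d)^2/\lambda .
\]
In particular, for $B>0$ and $\lambda=r_n(d)/B$,
\[
E\Big[F(\hat w_\lambda,S)-\inf_{|w|\le B}F(w,S)\Big]\le CB\,r_n(d).
\]
2) Suppose that $\ell(\cdot,y)$ has an $H$-Lipschitz derivative and $W=\{|w|\le B\}$. Then $\Jj_n(\gamma^2)\le CB\,r_n(d)$ with $d=\min\{M,1/\gamma,(1+HB)^2\}$.
\end{thm}

Thus, for fixed $B$, any stability rate $\gamma\to0$ gives consistency, however many candidates there are and however strongly they are correlated.

\begin{thm}\label{t:ridgelow}
1) Let $\ell(t,y)=\max\{\tau(y-t),(1-\tau)(t-y)\}$ with $0<\tau<1$ and $\mathcal Y=\mathbb R$, and let $d=\min\{M,1/\gamma\}$. For each $B>0$ there is a procedure $h$ such that every $\mathbb R^M$-valued rule satisfies, on some $\gamma^2$-stable problem $(h,\D)$,
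\[
E\Big[F(\hat w,S)-\inf_{|w|\le B}F(w,S)\Big]\ge c_\tau B\,(n^{-1/2}+\gamma\sqrt d),
\]
where $c_\tau>0$ depends only on $\tau$.

2) Let $\ell(t,y)=\int_0^{|t-y|}\min\{Hs,1\}\,ds$ be the Huber loss, with $H>0$, $\mathcal Y=\mathbb R$ and $W=\{|w|\le B\}$. With $d$ as in part 2) of Theorem \ref{t:ridge},
\[
\Mm_n(\gamma^2)\ge cB(n^{-1/2}+\gamma\sqrt d).
\]
\end{thm}

The bounds match up to the logarithm in $r_n$. For quantile regression with $M\ge1/\gamma$ the logarithm equals one, and $\hat w_\lambda$ attains the minimax rate $B(n^{-1/2}+\sqrt\gamma)$. For the squared loss, instability is cheaper.

\begin{thm}\label{t:sq}
Let $L(w,u,y)=(y-w^\top u)^2$, $\mathcal Y=[-1,1]$ and $W=\{|w|\le1\}$. For every $M$,
\[
c\gamma\le\Mm_n(\gamma^2)\le\Jj_n(\gamma^2)\le C(n^{-1/2}+\gamma).
\]
If $M\ge4n$, then also $\Mm_n(\gamma^2)\ge c\,n^{-1/2}$.
\end{thm}

Some control of the norm of the best weights is necessary. The proof of Theorem \ref{t:sq} gives one candidate whose prediction is $\pm\gamma/2$, with a sign that is independent of the sample, while $y=1$. The best weight in $\mathbb R$ has risk near zero, and no rule has expected risk appreciably below one. So stability alone, however small $\gamma$ is, does not give consistency relative to all of $\mathbb R^M$.

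\section{Concluding Remarks}\label{s:end}

We have characterized the cost of unstable candidates for arbitrary weight sets, and shown that under the conditions of Theorem \ref{t:opt} no rule improves on the jackknife by more than a constant. Section \ref{s:ridge} answers the question of Zhu and Zou (2023) for quantile regression and for generalized linear models with Lipschitz loss.

The results have limits. The lower bounds are worst-case statements about artificial candidates, and they concern weights chosen before the test covariate is seen. Theorems \ref{t:suff} and \ref{t:opt} impose stability at the single sample size $n$. We do not know whether the logarithm in Theorem \ref{t:up} is needed, or whether Theorem \ref{t:opt} holds without \eqref{e:aff} or for $\beta<2/n$. For strongly convex losses and small $M$, faster rates than those of Theorem \ref{t:sq} can be expected. Dependent data are not treated.

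\appendix
\section{Lemmas and Proofs}

We use symmetrization, the Efron--Stein and Doob inequalities, and the contraction principles of Ledoux and Talagrand (1991, Theorems 4.4 and 4.12). We also use two further facts. First, $E|\eps_1+\dots+\eps_k|\ge\sqrt{k/2}$ (Szarek, 1976). Second, if $\mathcal A\subset\{-1,1\}^k$ has VC dimension at most $V$, where $V\ge1$, then for all real $t_i$,
\begin{equation}\label{e:vc}
E\sup_{s\in\mathcal A}\Big(\sum_i\eps_is_it_i\Big)^2\le CV\sum_it_i^2 .
\end{equation}
This is Dudley's entropy bound for VC classes (van der Vaart and Wellner, 1996, Sections 2.2 and 2.6).

\begin{lemma}\label{l:split}
Put $a_m=m\R_m$ and $a_0=0$. Then $a_m$ is nondecreasing, $a_N\le(1+N/n)a_n$, and $\R_m\to\R_\infty$. If each $v_j$ is an average of functions $L_{u,y}-L_{u',y'}$ and $t_j\ge0$, then
\[
E\Big\|\sum_j\eps_jt_jv_j\Big\|\le\sqrt2\,a_N,\qquad N=\sum_j\lceil t_j^2\rceil .
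\]
In particular, $a_{8n}\ge2a_n$ and $a_1\le\sqrt{2n}\,\R_n$.
\end{lemma}

\begin{proof}
Adding a zero difference shows monotonicity, and the triangle inequality shows subadditivity. The first three claims follow, the third by Fekete's lemma.

For the display, convexity lets us assume that each $v_j$ is a single difference. Form a Rademacher sum with $\lceil t_j^2\rceil$ copies of each $v_j$. The total coefficient of $v_j$ is a fair sign times an independent magnitude with mean at least $t_j/\sqrt2$. Jensen's inequality and contraction give the bound. For the last two claims, take $n$ terms with $t_j=\sqrt8$, or one term with $t_1=\sqrt n$.
\end{proof}

For functions on $\mathbb R^M$ we also use the seminorm $\|f\|_*=\sup_{w\ne0}|f(w)-f(0)|/|w|$.

\begin{lemma}\label{l:chain}
For a random function $X$, let $[X]$ denote one of $E\|X\|$, $(E\|X\|^2)^{1/2}$ or $(E\|X\|_*^2)^{1/2}$. Define
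\[
\Theta_m=\sup\Big[\frac1m\sum_{i\le m}\eps_i(L_{u_i,y_i}-L_{u_i',y_i'})\Big],\qquad
\psi_k=\sup\Big[\frac1k\sum_{i\le k}\eps_i(L_{u_i,y_i}-L_{u_i',y_i})\Big].
\]
The suprema are over random points independent of the signs, subject in the second case to $E\rho(u_i,u_i')\le4k\beta$ for each $i$. For every $\beta$-stable problem and $2\le m\le n$,
\[
[J-F]\le\Theta_m+3\sum_{k\in\{1,2,4,\dots\},\ k<m}\psi_k .
\]
\end{lemma}

\begin{proof}
For both types of $\rho$ we have $\rho(u,u'')\le2\rho(u,u')+2\rho(u',u'')$. Comparing with $h_S$ gives $E\rho(h_{S^{-1}}(x),h_{S^{-2}}(x))\le4\beta$. This bounds the effect of replacing one observation in a sample of size $n-1$. If $T'$ is obtained from such a sample $T$ by replacing $k$ specified observations with independent copies, then
\begin{equation}\label{e:rep}
E\rho(h_T(x),h_{T'}(x))\le4k\beta .
\end{equation}
For a metric this is the triangle inequality. For the squared distance it is the Efron--Stein inequality, applied conditionally on $x$ and the other observations.

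Let $z_1',z_2',\dots$ be further independent observations. For a nonempty $I\subset\{1,\dots,n\}$, put
\[
T_I=\{z_j:j\notin I\}\cup\{z_1',\dots,z_{|I|-1}'\},\qquad
G(I,T)=\frac1{|I|}\sum_{i\in I}L_{h_T(x_i),y_i}-F(\cdot,T).
\]
Each $T_I$ has size $n-1$. Let $\Delta_k$ be the average of $G(I,T_I)$ over all $I$ of size $k$.

Suppose that $k<k'\le\min\{2k,n\}$. Then $\Delta_k-\Delta_{k'}$ is the average of $G(I,T_I)-G(I,T_{I'})$ over all pairs $I\subset I'$ of sizes $k$ and $k'$. The pair $(T_I,T_{I'})$ is independent of $(z_i)_{i\in I}$, and its members differ in at most $k$ observations. Conditional symmetrization and \eqref{e:rep} give $[\Delta_k-\Delta_{k'}]\le2\psi_k$.

Symmetrization with a ghost sample, conditionally on $T_I$, gives $[\Delta_m]\le\Theta_m$. Finally,
\[
J-F-\Delta_1=\frac1n\sum_i\{F(\cdot,S^{-i})-F(\cdot,S)\},
\]
so $[J-F-\Delta_1]\le\psi_1$ by Jensen's inequality. Telescoping along the sizes $1,2,4,\dots,m$ completes the proof.
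\end{proof}

\begin{lemma}\label{l:hide}
Let $p_1,\dots,p_m\ge0$ sum to one. Let $\nu_b$ be finitely supported laws of triples $(u^+,u^-,y)$ with $\sum_bp_b^2E_{\nu_b}\rho(u^+,u^-)\le\beta$. Put
\[
F_\eps=\sum_bp_bE_{\nu_b}L_{u^{\eps_b},y}.
\]
For each $\eta\in(0,1)$ there are a procedure $h$ and a prior on finitely many distributions $\D$ with the following properties. Each $(h,\D)$ is $\beta$-stable at every sample size. Under the prior,
\[
F(\cdot,S)=(1-\eta)F_\eps+\eta G,
\]
where $\eps$ is a uniform sign vector independent of $S$, and $G$ is an average of the finitely many functions $L_{u^\pm,y}$.
\end{lemma}

\begin{proof}
Let $\mathbb F$ be a finite field of even size $q\ge n/\eta$, and let $\chi:\mathbb F\to\{-1,1\}$ take each value equally often. For each $b$ and each $0\le k<q$, draw independently a uniform polynomial $P_{b,k}$ of degree at most $k$. Let $\eps_{b,k}$ be $\chi$ of its coefficient of degree $k$.

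Given the polynomials, generate an observation as follows. Draw a block $b$ with probability $p_b$, a triple from $\nu_b$, and an independent uniform $t\in\mathbb F$. The response is $y$, and the covariate is
\[
x=\big(b,u^+,u^-,t,P_{b,0}(t),\dots,P_{b,q-1}(t)\big).
\]
To compute $h_T(x)$, let $k$ be the number of distinct values of $t$ among the observations of $T$ in block $b$. If the value $t$ in $x$ is new, then $T$ and $x$ provide $k+1$ values of $P_{b,k}$. Interpolate this polynomial and output $u^{\eps_{b,k}}$. Otherwise output $u^+$. This recipe does not depend on which polynomials were drawn.

Deleting an observation changes predictions only in its own block, and only between $u^+$ and $u^-$. This proves stability at every sample size.

Let $k_b$ be the value of $k$ for the sample $S$ and block $b$, and put $\eps_b=\eps_{b,k_b}$. Condition on the blocks, triples and values of $t$ in $S$. The sample contains $k_b$ values of $P_{b,k_b}$. These values and the coefficient of degree $k_b$ together determine the polynomial bijectively, so they are independent and uniform. All other polynomials are independent of this one. Hence $\eps$ is uniform and independent of $S$. A test point in block $b$ receives the prediction $u^{\eps_b}$ whenever its value $t$ is new, which has probability $1-k_b/q\ge1-\eta$. This gives the formula for $F$.
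\end{proof}

\begin{lemma}\label{l:lin}
In the setting of Section \ref{s:ridge}, fix points $u_i,u_i',y_i$ for $i\le k$. Put $\delta_i=u_i-u_i'$ and $X=\sum_i\eps_i(L_{u_i,y_i}-L_{u_i',y_i})$. Then
\[
E\Big\|\sum_i\eps_iL_{u_i,y_i}\Big\|_*^2\le64k,\qquad
E\|X\|_*^2\le C\min\{k,M\}\sum_i|\delta_i|^2 .
\]
Under the assumptions of part 2) of Theorem \ref{t:ridge}, $E\|X\|^2\le CB^2(1+HB)^2\sum_i|\delta_i|^2$.
\end{lemma}

\begin{proof}
The right derivative of $\ell(\cdot,y_i)$ is nondecreasing with values in $[-1,1]$. It is therefore a mixture of functions $\sgn(\cdot-\theta_i)$ with $\theta_i\in[-\infty,\infty]$, where $\sgn0=1$. For the first two claims, Jensen's inequality lets us assume that it is a single such function.

Write $w=av$ with $a>0$ and $|v|=1$, and let $s_i(a)$ be $\theta_i/a$ clipped to $[-1,1]$. Since $|v^\top u_i|\le1$,
\[
\frac{\ell(w^\top u_i,y_i)-\ell(0,y_i)}a=|v^\top u_i-s_i(a)|-|s_i(a)|,\qquad
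|s_i(a)|=\int_0^11\{|\theta_i|>ar\}\,dr .
\]
Order the indices by $|\theta_i|$. Doob's inequality then bounds the $L_2$ norms of $\sup_a|\sum_i\eps_i|s_i(a)||$ and $\sup_a|\sum_i\eps_is_i(a)|$ by $2\sqrt k$. Also $E|\sum_i\eps_iu_i|^2\le k$. Contraction gives the total $L_2$ bound $2(\sqrt k+2\sqrt k)+2\sqrt k=8\sqrt k$, which is the first claim.

The Lipschitz property gives $\|X\|_*\le\sum_i|\delta_i|$, and hence the second claim with the factor $k$. For the factor $M$, put $u_i(r)=u_i'+r\delta_i$ and write
\begin{equation}\label{e:int}
X(w)=\int_0^1w^\top\sum_i\eps_i\,\ell'(w^\top u_i(r),y_i)\,\delta_i\,dr .
\end{equation}
For fixed $r$, the sign vectors $(\sgn(w^\top u_i(r)-\theta_i))_i$ have VC dimension at most $M+1$. Apply \eqref{e:vc} to each coordinate of the vector sum in \eqref{e:int}, and add over the coordinates. This proves the second claim.

For the third claim, use \eqref{e:int} with the original smooth loss. Separating $\ell'(0,y_i)$ and applying contraction gives, for real $t_i$,
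\[
E\sup_{|w|\le B}\Big(\sum_i\eps_it_i\,\ell'(w^\top u_i(r),y_i)\Big)^2\le(1+2HB)^2\sum_it_i^2 .
\]
Again add over the coordinates, and use $\|X\|\le2\sup_W|X|$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{t:up}.}
Dividing all masses by $\sqrt s$ shows that $\Psi(s\beta)\le\sqrt s\,\Psi(\beta)$ for $s\ge1$. Hence $\Psi(s\beta)\le\sqrt{1+s}\,\Psi(\beta)$ for all $s\ge0$.

Use Lemma \ref{l:chain} with $[X]=E\|X\|$, so that $\Theta_m=\R_m$. Given the points in the definition of $\psi_k$, the expectation over the signs is at most $\Psi(\hat\beta)$, where $\hat\beta=k^{-2}\sum_i\rho(u_i,u_i')$. Since $E\hat\beta\le4\beta$, Jensen's inequality gives
\begin{equation}\label{e:psi}
\psi_k\le\sqrt5\,\Psi(\beta).
\end{equation}
The sum in Lemma \ref{l:chain} has $\lceil\log_2m\rceil$ terms, and $3\sqrt5<7$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t:low}.}
We use two facts about a random function $N$ with the same law as $-N$. First, $E\|f+N\|\ge E\|N\|$ for fixed $f$. Second, $-E\inf N=\frac12E\|N\|$.

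\emph{The term $\Psi$.} Take an admissible family in the definition of $\Psi(\beta)$. Give any remaining mass to a block with $u_b=u_b'$. Put $N=\sum_b\eps_bp_b(L_{u_b,y_b}-L_{u_b',y_b})$. Apply Lemma \ref{l:hide} with $\nu_b$ concentrated at $(u_b,u_b',y_b)$. Then $F_\eps$ is a fixed function plus $N/2$, and $N$ is independent of $S$. Letting $\eta\to0$ gives $\Ee_n(\beta)\ge\frac12E\|N\|$.

For a label-symmetric loss, let $\nu_b$ be uniform on $(u_b,u_b',y_b)$ and $(u_b',u_b,\bar y_b)$. Then $F_\eps\equiv N/2$, and $EN(\hat w)=0$ for every rule. Hence $\Mm_n(\beta)\ge\frac14E\|N\|$.

\emph{The term $\R_n$.} Take $8n$ equally likely blocks and independent signs. An observation in block $b$ carries the pair $(u_b,y_b)$ if $\eps_b=1$, and $(u_b',y_b')$ otherwise. Its covariate contains $b$ and the prediction. The procedure reads the prediction off the covariate and ignores the training sample, so it is stable.

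Now $F$ is a fixed function plus $N/(16n)$, where $N=\sum_b\eps_b(L_{u_b,y_b}-L_{u_b',y_b'})$. Split $N=N_1+N_2$ into the sums over observed and unobserved blocks. The set of observed blocks is independent of the signs, so $E\|N_1\|\le a_n$. Given $S$, the function $N_2$ is symmetric. Every estimator therefore has error at least
\[
\frac{E\|N_2\|}{16n}\ge\frac{E\|N\|-a_n}{16n}.
\]

For a label-symmetric loss, let block $b$ be uniform on $(u_b,y_b),(u_b',\bar y_b')$ if $\eps_b=1$, and on $(u_b',y_b'),(u_b,\bar y_b)$ otherwise. Then $F\equiv N/(16n)$ and $EN(\hat w)=EN_1(\hat w)\ge-a_n/2$. The excess risk is at least $(E\|N\|-a_n)/(32n)$. In both cases, take the supremum over the points and use $a_{8n}\ge2a_n$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t:suff}.}
Identify $\mathcal U$ with a Borel subset of the compact group $(\mathbb R/\mathbb Z)^M$, and fix $u_0\in\mathcal U$. To \emph{share} a value among $k$ holders means to give them group elements that are uniform subject to having this value as their sum. Any $k-1$ of the shares are independent and uniform, whatever the value.

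Fix a large integer $q$ and a $\beta'$-stable problem $(h,\D)$. Draw $\zeta_t=(x_t,y_t)$, $t\le q$, independently from $\D$. For each $A\subset\{1,\dots,q\}$ of size $n-1$ or $n$, and each $t\notin A$, share the value $h_{(\zeta_s)_{s\in A}}(x_t)$ among $A\cup\{t\}$. Do this independently for all pairs $(A,t)$, and tag each share with its pair. Let $\tilde z_t$ have response $y_t$ and a covariate consisting of $t$ and all the shares held by $t$. Let $\tilde\D$ be uniform on $\tilde z_1,\dots,\tilde z_q$.

Define a procedure $\tilde h$ as follows. Suppose that the training indices are distinct and form a set $A$ of size $n-1$ or $n$, and that the test index $t$ is not in $A$. Then output the sum of the shares tagged $(A,t)$, if it lies in $\mathcal U$. In every other case output $u_0$. This procedure depends only on $q$, and not on $(h,\D)$. Choose a rule $\tilde w$ with excess risk at most $\Mm_n(\beta)+\delta/2$ on all distributions for which $\tilde h$ is $\beta$-stable.

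Let $\tilde S$ be a sample of size $n$ from $\tilde\D$. The following three statements hold as $q\to\infty$, uniformly in $(h,\D)$.

\emph{Stability.} Apart from $O(n^2/q)$ for repeated indices, the stability coefficient of $(\tilde h,\tilde\D)$ is a $U$-statistic in the $\zeta_t$. It has order $n+1$, a kernel with values in $[0,1]$, and mean at most $\beta'$. Its variance is at most $(n+1)^2/q$. So $(\tilde h,\tilde\D)$ is $\beta$-stable with probability tending to one.

\emph{Information.} The indices $t_1,\dots,t_n$ in $\tilde S$ are distinct with probability tending to one. Condition on distinct indices and put $S=(\zeta_{t_1},\dots,\zeta_{t_n})$, which is a sample from $\D$. The only values with all their shares in $\tilde S$ are the $n$ jackknife predictions of $h$ on $S$. All other shares in $\tilde S$ are independent and uniform, given the $\zeta_t$. Thus the conditional law of $\tilde S$ given $S$ can be simulated from the jackknife sample alone. Let $\hat w$ be the rule that performs this simulation and applies $\tilde w$.

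\emph{Risk.} The risk of $\tilde h$ is
\[
\tilde F(\cdot,\tilde S)=\frac1q\sum_{t\notin\{t_1,\dots,t_n\}}L_{h_S(x_t),y_t}+\frac1q\sum_{i=1}^nL_{u_0,y_{t_i}}.
\]
By symmetrization and Lemma \ref{l:split},
\[
E\|\tilde F(\cdot,\tilde S)-F(\cdot,S)\|\le\R_{q-n}+o(1)=\R_\infty+o(1).
\]

The excess risks of a given weight under $F$ and $\tilde F$ differ by at most $\|\tilde F-F\|$. The loss is bounded, so the exceptional events contribute $o(1)$. For large $q$ the rule $\hat w$ therefore has the stated property.

The argument for estimators is the same. To control the exceptional events, first replace an estimator by zero whenever its seminorm exceeds $2\sup\|L_{u,y}\|$. This cannot increase its error. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t:opt}.}
Fix a $\beta$-stable problem and put $\Delta=J-F$.

\emph{Step 1: reduction to a constant response.} Copy $y$ into the covariate, so that $h$ can still be computed, and replace the response by a Bernoulli variable with mean $y$. By \eqref{e:aff} and Jensen's inequality, this cannot decrease $E\|\Delta\|$. So assume that $y$ is binary.

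Fix $u_0\in\mathcal U$ and attach to each observation an independent Bernoulli$(1/4)$ variable $\kappa$. For $j\in\{0,1\}$, define a problem with covariate $(x,y,\kappa)$ and constant response $j$. Its prediction is $h_T(x)$ if $y=j$ and $\kappa=1$, and $u_0$ otherwise. It is $\beta/4$-stable. Let $\Delta^{(j)}$ be its jackknife criterion minus its risk.

When $\kappa=1$, the losses of the two new problems add up to $L_{h_T(x),y}+L_{u_0,1-y}$. When $\kappa=0$ they are fixed functions. Hence $4E(\Delta^{(0)}+\Delta^{(1)}\mid S)-\Delta$ is a centered average of the i.i.d.\ functions $L_{u_0,1-y_i}$, and
\[
E\|\Delta\|\le4E\|\Delta^{(0)}\|+4E\|\Delta^{(1)}\|+\R_n .
\]
By Theorem \ref{t:low}, it is enough to treat a $\beta/4$-stable problem with a constant response $y_0$. From now on, $h$ and $\Delta$ refer to such a problem.

\emph{Step 2: procedures with the same jackknife sample.} Attach to each covariate an independent fair sign $s$ and an independent uniform position on a circle of length one. Give the observation the response $y_s$. Here $y_+=y_0$, while $y_-=y_0$ for the claim about $\Ee_n$ and $y_-=\bar y_0$ for the claim about $\Mm_n$. The procedure $h$ ignores these changes.

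For a training sample $T$ and a test point $a$, let $a^+$ be the next point after $a$ on the circle among the points of $T\cup\{a\}$ with the same sign as $a$. Thus $a^+=a$ if there is no other such point. For $\sigma\in\{+,-\}$ define
\[
h^\sigma_T(a)=\begin{cases}h_{(T\cup\{a\})\setminus\{a^+\}}(a^+),&\text{if $a$ has sign }\sigma,\\ h_T(a),&\text{otherwise.}\end{cases}
\]
On $S$, the successor map is a permutation that preserves signs. Hence the jackknife samples of $h$, $h^+$ and $h^-$ are permutations of one another.

To check stability, put $A=S\cup\{a\}$ and condition on all signs and positions. Suppose that $a$ has sign $\sigma$ and that its successor $a^+$ in $A$ is not $z_1$. Then
\[
h^\sigma_S(a)=h_{A\setminus\{a^+\}}(a^+),\qquad h^\sigma_{S^{-1}}(a)=h_{A\setminus\{a^+,z_1\}}(a^+).
\]
The expected discrepancy between these values is at most $\beta/4$. The same bound holds if $a$ has sign $-\sigma$. The remaining case has probability at most $1/(2n)\le\beta/4$, and $\rho\le1$. So $h^\sigma$ is $\beta/2$-stable.

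\emph{Step 3: their risks.} Let $F_s$ and $J_s$ be the risk and the jackknife criterion of $h$ when every response is set to $y_s$. The risk of $h^\sigma$ is $F^\sigma=\frac12(K_\sigma+F_{-\sigma})$, where $K_\sigma$ is its risk on test points of sign $\sigma$. If $S$ contains a point of sign $\sigma$, then
\[
K_\sigma=\sum_j\omega_j\,E_aL_{h_{S^{-j}\cup\{a\}}(x_j),\,y_\sigma}.
\]
Here $\omega_j$ is the length of the arc whose successor is $z_j$, and is zero if $z_j$ has the other sign. The vector $\omega$ is independent of the original observations. By stability and \eqref{e:psi} with $k=1$, replacing $h_{S^{-j}\cup\{a\}}(x_j)$ by $\bar u_j$ changes $K_\sigma$ by at most $\sqrt5\,\Psi(\beta)$ in expected seminorm.

Uniform spacings are normalized exponential variables. So we may write $\omega_j=\xi_j/\sum_k\xi_k$ with i.i.d.\ $\xi_j$, where $\xi_j$ is twice a standard exponential variable if $z_j$ has sign $\sigma$, and zero otherwise. Then $E\xi_j=1$ and $E\xi_j^2=4$. Put $v_j=L_{\bar u_j,y_\sigma}-J_\sigma$, so that $\sum_jv_j=0$ and
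\[
\sum_j\omega_jL_{\bar u_j,y_\sigma}-J_\sigma=\frac{\sum_j(\xi_j-1)v_j}{\sum_j\xi_j}.
\]
Since $E\sum_j\lceil\xi_j^2\rceil\le5n$, symmetrization and Lemma \ref{l:split} bound the expected seminorm of the numerator by $12\sqrt2\,n\R_n$.

The event $\sum_j\xi_j<n/2$ has probability at most $12/n$, and it includes the case in which no point has sign $\sigma$. On this event we use $\|K_\sigma-J_\sigma\|\le a_1\le\sqrt{2n}\,\R_n$. Altogether,
\begin{equation}\label{e:worlds}
F^\sigma=\tfrac12(F_++F_-)+\tfrac12(J_\sigma-F_\sigma)+e_\sigma,\qquad E\|e_\sigma\|\le C\{\R_n+\Psi(\beta)\}.
\end{equation}

\emph{Step 4: conclusion.} Take the rule or the estimator of Theorem \ref{t:suff} with $\beta'=\beta/2$, and shuffle its input uniformly at random. This does not change its performance, because risks do not depend on the order of $S$. Given $S$, its input now has the same law under $h$, $h^+$ and $h^-$. We may therefore use the same output for all three.

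For estimation, $y_-=y_0$. The risk of $h$ is $F_+$, and \eqref{e:worlds} gives $F^+-F_+=\Delta/2+e_+$. By the triangle inequality,
\[
\tfrac12E\|\Delta\|\le2\{\Ee_n(\beta)+\R_\infty+\delta\}+E\|e_+\|.
\]

For weight selection, $y_-=\bar y_0$, and \eqref{e:worlds} gives $F^\pm\equiv\pm\Delta/2+e_\pm$. For every $w$,
\[
\{F^+(w)-\inf F^+\}+\{F^-(w)-\inf F^-\}\ge\tfrac12\|\Delta\|-\|e_+\|-\|e_-\|.
\]
Taking $w=\hat w$ gives
\[
\tfrac12E\|\Delta\|\le2\{\Mm_n(\beta)+\R_\infty+\delta\}+E\|e_+\|+E\|e_-\|.
\]
Let $\delta\to0$ and use $\R_\infty\le\R_n$. By Theorem \ref{t:low}, $\R_n+\Psi(\beta)$ is at most $36\,\Ee_n(\beta)$ in the first case and $36\,\Mm_n(\beta)$ in the second. This proves both claims. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t:ridge}.}
Use Lemma \ref{l:chain} with $m=n$ and $[X]=(E\|X\|_*^2)^{1/2}$. By Lemma \ref{l:lin},
\[
\Theta_n\le Cn^{-1/2},\qquad \psi_k\le C\min\{k^{-1/2},\gamma\sqrt k,\gamma\sqrt M\}.
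\]
The terms with $k\le d$ and those with $k\ge1/(\gamma^2d)$ are bounded by geometric series with sums at most $C\gamma\sqrt d$. Other terms occur only if $d<1/\gamma$, in which case $d=M$. There are at most $1+2\log_2(1/(\gamma d))$ of them, and each is at most $C\gamma\sqrt d$. Hence $Z=\|J-F\|_*$ satisfies $EZ^2\le Cr_n(d)^2$.

For every $w$, the definition of $\hat w_\lambda$ gives
\begin{align*}
F(\hat w_\lambda,S)-F(w,S)&\le\lambda|w|^2-\lambda|\hat w_\lambda|^2+Z(|w|+|\hat w_\lambda|)\\
&\le2\lambda|w|^2+Z^2/(2\lambda).
\end{align*}
This proves part 1).

For part 2), use $[X]=(E\|X\|^2)^{1/2}$. Since $\|f\|\le2B\|f\|_*$, the preceding bounds hold with an extra factor $2B$. Lemma \ref{l:lin} also gives $\psi_k\le CB(1+HB)\gamma$. The same summation applies, with $\min\{M,(1+HB)^2\}$ in place of $M$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{t:ridgelow}.}
It is enough to obtain each of the two terms separately. The losses are nonnegative, and on the finite supports used below they are bounded over $|w|\le B$. So in Lemma \ref{l:hide} we may argue with $F_\eps$ and then take $\eta$ small. Let $e_0,\dots,e_{M-1}$ be the standard basis. In part 1), constants may depend on $\tau$.

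\emph{The term $B\gamma\sqrt d$ for $d<4$.} Take one block, with $u^\pm=\pm\gamma e_0/2$ and a response $y>0$ so large that $\ell(\cdot,y)$ is linear on $[-B,B]$. By convexity, every rule has expected risk at least $\ell(0,y)$. The weight $\eps_1Be_0$ improves on this by $\tau B\gamma/2$ for the quantile loss, and by $B\gamma/2$ for the Huber loss.

\emph{The term $B\gamma\sqrt d$ for $d\ge4$.} Let $k=\lfloor d/4\rfloor$, so that $k\le M-1$ and $\gamma k\le1$. Give each block $b=1,\dots,k$ mass $\gamma/2$, response zero, and predictions
\[
u_b^\pm=\tfrac12\big(e_b\pm k^{-1/2}e_0\big).
\]
Give the remaining mass, which is at least $1/2$, to a block with $u^\pm=e_0$ and response $B/2$. Then $\sum_bp_b^2|u_b^+-u_b^-|^2=\gamma^2/4$. The weights $w_0=B/2$ and $w_b=-\eps_bB/(2\sqrt k)$, with all other coordinates zero, lie in the ball and have $F_\eps(w)=0$.

Let $g$ be even and convex, with $g(0)=0$ and $\ell(t,y)\ge g(t-y)$. Consider any fixed $w$. If $w_0\le B/4$, the last block contributes at least $g(B/4)/2$ to the risk. Otherwise, for each $b$,
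\[
Eg\big((w_b+\eps_bw_0/\sqrt k)/2\big)\ge g\big(w_0/(2\sqrt k)\big)\ge g\big(B/(8\sqrt k)\big).
\]
Since $\hat w$ is independent of $\eps$, in both cases
\[
EF_\eps(\hat w)\ge\frac{\gamma k}2\,g\Big(\frac B{8\sqrt k}\Big).
\]
For the quantile loss, take $g(r)=\min\{\tau,1-\tau\}|r|$. For the Huber loss, take $g(r)=\ell(r,0)$. Here $d\ge4$ implies $HB\ge1$ and $\sqrt k\le HB$, and $g(r)\ge r/16$ for $r\ge1/(8H)$. For both losses the bound is at least $cB\gamma\sqrt d$.

\emph{The term $Bn^{-1/2}$.} Let the prediction always be $e_0$, and let $\delta=c\,n^{-1/2}$. For the quantile loss, let $y=-B$ with probability $\tau\pm\delta$, and $y=B$ otherwise. The risk has slope $\pm\delta$ on $[-B,B]$, and is minimized over $\mathbb R$ at $w_0=\mp B$. For the Huber loss, use the responses $\pm(B+1/H)$ and the probabilities $1/2\pm\delta$. The risk is then linear on the ball.

In both cases the excess risk of every allowed weight is nonnegative, and is at least $\delta B$ unless $w_0$ has the correct sign. For small $c$, the two sample laws have total variation distance at most $1/2$. Under one of them the sign is wrong with probability at least $1/4$. \qed

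\medskip
\noindent\textbf{Proof of Theorem \ref{t:sq}.}
Put $\Phi(u,y)=(uu^\top,2yu)$, with the Euclidean norm on all entries. Then
\[
L(w,u,y)=y^2+\langle(ww^\top,-w),\Phi(u,y)\rangle .
\]
Also $|\Phi|^2\le5$, and $\Phi$ is $\sqrt8$-Lipschitz in $u$. Let $E_i$ denote expectation over $z_i$, and put $f_i=\Phi(\bar u_i,y_i)-E_i\Phi(\bar u_i,y_i)$. Since $E_if_i=0$, for $i\ne j$ we have
\[
E\langle f_i,f_j\rangle=E\langle f_i-E_jf_i,\ f_j-E_if_j\rangle\le32\gamma^2,
\]
by the Cauchy--Schwarz inequality and \eqref{e:rep} with $k=1$. Hence $E|n^{-1}\sum_if_i|^2\le5/n+32\gamma^2$. Replacing $h_{S^{-i}}$ by $h_S$ in the centering costs at most $\sqrt8\,\gamma$ in $L_2$. This gives the upper bound.

For the lower bound $c\gamma$, use Lemma \ref{l:hide} with one block, $u^\pm=\pm\gamma e_0/2$ and $y=1$. Every rule has $EF_\eps(\hat w)\ge1$, while $\inf_WF_\eps=(1-\gamma/2)^2\le1-3\gamma/4$.

If $M\ge4n$, let the prediction be read off the covariate and be uniform on $4n$ basis vectors $e_b$. Let the response at $e_b$ be a hidden sign $\eps_b$. Then
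\[
F(w,S)=1-\frac1{2n}\sum_b\eps_bw_b+\frac1{4n}\sum_bw_b^2,
\]
whose minimum over $W$ is $1-n^{-1/2}+1/(4n)$. A rule observes at most $n$ of the signs, so its expected risk is at least $1-n^{-1/2}/2$. The difference is at least $n^{-1/2}/4$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arsov, N., Pavlovski, M., Kocarev, L., 2019. Stacking and stability. arXiv:1901.09134.

Bellec, P.C., 2018. Optimal bounds for aggregation of affine estimators. Annals of Statistics 46, 30--59.

Bousquet, O., Elisseeff, A., 2002. Stability and generalization. Journal of Machine Learning Research 2, 499--526.

Bousquet, O., Klochkov, Y., Zhivotovskiy, N., 2020. Sharper bounds for uniformly stable algorithms. Conference on Learning Theory.

Breiman, L., 1996. Stacked regressions. Machine Learning 24, 49--64.

Buckland, S.T., Burnham, K.P., Augustin, N.H., 1997. Model selection: an integral part of inference. Biometrics 53, 603--618.

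Devroye, L., Wagner, T.J., 1979. Distribution-free inequalities for the deleted and holdout error estimates. IEEE Transactions on Information Theory 25, 202--207.

Feldman, V., Vondr\'ak, J., 2019. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. Conference on Learning Theory.

Foster, D.J., Greenberg, S., Kale, S., Luo, H., Mohri, M., Sridharan, K., 2019. Hypothesis set stability and generalization. Advances in Neural Information Processing Systems 32.

Hansen, B.E., 2007. Least squares model averaging. Econometrica 75, 1175--1189.

Hansen, B.E., Racine, J.S., 2012. Jackknife model averaging. Journal of Econometrics 167, 38--46.

Hardt, M., Ullman, J., 2014. Preventing false discovery in interactive data analysis is hard. IEEE Symposium on Foundations of Computer Science.

Hasson, H., Maddix, D.C., Wang, Y., Gupta, G., Park, Y., 2023. Theoretical guarantees of learning ensembling strategies with applications to time series forecasting. arXiv:2305.15786.

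Kearns, M., Ron, D., 1999. Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. Neural Computation 11, 1427--1453.

Ledoux, M., Talagrand, M., 1991. Probability in Banach Spaces. Springer.

Lei, J., 2025. A modern theory of cross-validation through the lens of stability. Preprint.

Lu, X., Su, L., 2015. Jackknife model averaging for quantile regressions. Journal of Econometrics 188, 40--58.

Nachum, I., Urbanke, R., Weinberger, T., 2025. The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Peng, J., 2026. Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Rogers, W.H., Wagner, T.J., 1978. A finite sample distribution-free performance bound for local discrimination rules. Annals of Statistics 6, 506--514.

Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K., 2010. Learnability, stability and uniform convergence. Journal of Machine Learning Research 11, 2635--2670.

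Shamir, A., 1979. How to share a secret. Communications of the ACM 22, 612--613.

Stone, M., 1974. Cross-validatory choice and assessment of statistical predictions. Journal of the Royal Statistical Society B 36, 111--133.

Szarek, S.J., 1976. On the best constants in the Khinchin inequality. Studia Mathematica 58, 197--208.

van der Laan, M.J., Polley, E.C., Hubbard, A.E., 2007. Super learner. Statistical Applications in Genetics and Molecular Biology 6, Article 25.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer.

Wolpert, D.H., 1992. Stacked generalization. Neural Networks 5, 241--259.

Zhu, H., Zou, G., 2023. Stability and $L_2$-penalty in model averaging. arXiv:2311.13827.

\endgroup
\end{document}
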